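# Mode Monotonicity for Generalised Exponential Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a larger bandwidth can create new modes in the generalised exponential (GE) kernel density estimators of Craig and Barreto-Souza (2026). We study these estimators together with the polygon that joins their values at integer shape parameters. If the polygon has at most $m$ modes at bandwidth $b$, it is guaranteed to have at most $m$ modes at bandwidth $rb>b$ if and only if $r$ is an integer or $r\ge 2m$. For every other ratio, the number of modes that can be created is unbounded. The original estimators can pass from one mode to arbitrarily many at every ratio, but away from the origin they obey the same rule as the polygon with probability close to one. The polygon also attains the $n^{-4/5}$ rate for the mean integrated squared error, whether or not the density vanishes at the origin. As a by-product, we find the exact order of total positivity of a family of generalised Stirling matrices.

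## 1 Introduction

Given iid observations $X_1,\ldots,X_n$ with density $f$, the kernel density estimator (KDE) of Rosenblatt (1956) and Parzen (1962) is
$$\widehat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
One expects a larger bandwidth $h$ to give a simpler picture. Silverman (1981) proved that, for the Gaussian kernel, the number of modes of $\widehat f$ is nonincreasing in $h$. This fact underlies his test of multimodality and the scale-space methods of Chaudhuri and Marron (2000).

The property is rare. Babaud et al. (1986) showed that, under regularity conditions, the non-creation of extrema singles out the Gaussian kernel. Hall et al. (2004) proved that monotonicity fails for the Epanechnikov, biweight and triweight kernels. Lindeberg (2016) designed a non-Gaussian kernel that creates no extrema along a prescribed geometric sequence of scales. These results concern convolution kernels. For the asymmetric kernels used with positive data, attention has centred on bias, variance and risk; see Chen (2000), Scaillet (2004) and Ouimet (2026).

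Craig and Barreto-Souza (2026) proposed two asymmetric KDEs based on the GE density
$$K_{\alpha,b}(z)=\frac{d}{dz}\big(1-e^{-z/b}\big)^{\alpha},\qquad z>0.$$
With $A_b(\alpha)=n^{-1}\sum_iK_{\alpha,b}(X_i)$, their estimators are
$$\widehat f_{GE}(x)=A_b(e^{x/b}),\qquad \widehat f_{GE2}(x)=A_b(\nu(x/b)),\qquad x>0,$$
where $\psi(\nu(y)+1)-\psi(1)=y$ and $\psi$ is the digamma function. Their applications judge the estimates partly by their peaks, so it is natural to ask whether more smoothing can add peaks.

The answer depends on the arithmetic of the bandwidth ratio. Call $r>1$ **$m$-admissible** if
$$r\in\{2,3,4,\ldots\}\quad\text{or}\quad r\ge 2m.$$
We prove that the polygon through the values $A_b(1),A_b(2),\ldots$ always retains the property of having at most $m$ modes when $b$ is multiplied by an $m$-admissible ratio. For any other ratio, it can pass from at most $m$ modes to as many as one likes. For example, tripling the bandwidth never increases the number of modes, whereas multiplying it by $3.5$ can turn two modes into a thousand. The same dichotomy governs $\widehat f_{GE}$ and $\widehat f_{GE2}$ away from the origin.

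The closest earlier work is on total positivity. Simon (2016), answering a question of Karlin (1968), proved that the positive stable kernel of index $1/r$ is totally positive of order $p$ exactly when $r$ is an integer or $r>p$. That kernel describes a change of bandwidth for the Gumbel kernel, which is the limit of the GE kernel far from the origin. Our Theorem 3.1 is a discrete counterpart, and its proof adapts Simon's idea of factorising into fractional integrations. The matrix involved belongs to a class for which Galvin and Zhang (2023) characterised total positivity of all orders. We find its exact finite order, and we show that the first failure of total positivity already produces unboundedly many sign changes.

The plan is the following. Section 2 introduces the GE polygon and derives its risk. Sections 3 and 4 treat the admissible and the remaining ratios, respectively. Section 5 transfers the dichotomy to the original estimators, and Section 6 concludes.

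## 2 The generalised exponential polygon

The mean of $K_{j,b}$ is $bH_j$, where $H_j=1+1/2+\cdots+1/j$. Hence $\widehat f_{GE2}(bH_j)=A_b(j)$. We define the **GE polygon** $\widehat f_P$ by linear interpolation of the points $(bH_j,A_b(j))$, $j\ge1$, with the first segment extended to $(0,b)$. Interpolating a KDE is a standard device (Jones, 1989); what matters here is the choice of knots. No inverse digamma function is needed.

The **number of modes** of a function or sequence $g$ is the supremum of those $k$ for which there are points $x_1<y_1<x_2<\cdots<y_{k-1}<x_k$ with $g(y_s)<\min\{g(x_s),g(x_{s+1})\}$ for all $s$. Thus a flat peak counts once, and a peak at an endpoint counts. A sequence has more than $m$ modes exactly when $2m$ of its increments, taken in order, have the strict signs $-,+,\ldots,-,+$.

Let $M^P_b$, $M_b^{GE}$ and $M_b^{GE2}$ be the numbers of modes of the three estimators. They equal the numbers of modes of $A_b$ on $\{1,2,\ldots\}$, $[1,\infty)$ and $(0,\infty)$, so
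$$M_b^P\le M_b^{GE}\le M_b^{GE2}.\tag{1}$$
We will also use the representation
$$A_b(\alpha)=\frac1{nb}\sum_{i=1}^n\alpha\,(e^{T_i}-1)e^{-\alpha T_i},\qquad T_i=-\log(1-e^{-X_i/b}).\tag{2}$$
It shows that $A_b'(\alpha)>0$ for $\alpha<1/\max T_i$ and $A_b'(\alpha)<0$ for $\alpha>1/\min T_i$.

We first check that the polygon has the mean integrated squared error (MISE) that Craig and Barreto-Souza give for $\widehat f_{GE2}$.

**Theorem 2.1.** *Assume that $f'$ is locally absolutely continuous and $f,f''\in L^2(0,\infty)$. Then, as $b\to0$,*
$$\mathrm{MISE}(\widehat f_P)=\frac{\pi^4}{144}b^4\int_0^\infty f''(x)^2dx+\frac1{4nb}+o\Big(b^4+\frac1{nb}\Big).$$

*Proof.* We have $\widehat f_P(x)=(nb)^{-1}\sum_i\ell(x/b,X_i/b)$, where
$$\ell(y,\cdot)=(1-\theta)K_{j,1}+\theta K_{j+1,1},\qquad \theta=(j+1)(y-H_j)\in[-2,1].$$
Here $H_j\le y<H_{j+1}$, or $j=1$ if $y<1$. The function $\ell(y,\cdot)$ has integral $1$ and first moment $y$. Extend $\ell$ and $f''$ by zero to negative arguments.

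With $t=je^{-s}$, we have $K_{j,1}(s)=t(1-t/j)^{j-1}\le te^{1-t}$. Also, $y-\log j$ is bounded and tends to Euler's constant as $y\to\infty$. It follows that
$$|\ell(y,y+v)|\le Ce^{-|v|},\qquad \lim_{y\to\infty}\ell(y,y+v)=\kappa(v),$$
where $\kappa$ is the centred Gumbel density. It satisfies $\int v^2\kappa=\pi^2/6$ and $\int\kappa^2=1/4$.

Taylor's formula gives
$$\frac{\mathbb E\widehat f_P(x)-f(x)}{b^2}=\int_{\mathbb R}\int_0^1v^2(1-s)\,\ell\Big(\frac xb,\frac xb+v\Big)f''(x+sbv)\,ds\,dv .$$
For fixed $(s,v)$, the product of the last two factors converges to $\kappa(v)f''$ in $L^2(0,\infty)$, with norm at most $Ce^{-|v|}\|f''\|_2$. By Minkowski's inequality and dominated convergence, the left side tends to $\pi^2f''/12$ in $L^2$.

The integrated variance equals
$$\frac1{nb}\int_0^\infty f(z)\int_0^\infty\ell(y,z/b)^2\,dy\,dz-\frac1n\|\mathbb E\widehat f_P\|_2^2 .$$
The inner integral is bounded and tends to $1/4$ for each $z>0$. The last term is $O(1/n)$. ∎

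**Remark 2.2.** The polygon can be negative only on $(0,b)$. Taking its positive part neither changes $M_b^P$ nor increases the error. Note also that $K_{\alpha,b}^2$ is not integrable at zero when $\alpha\le1/2$. If $f(0+)>0$, then $\widehat f_{GE2}(x)$ therefore has infinite variance for $x\le(2-2\log2)b$, and its MISE is infinite. The polygon removes this defect.

## 3 Bandwidth ratios that create no modes

Fix $r>1$ and put
$$c=1/r,\qquad \varphi(u)=1-(1-u)^c.$$
This is the probability generating function of the Sibuya (1979) distribution, which charges every positive integer. Define a matrix $Q=(Q(i,j))_{i,j\ge0}$ by
$$\varphi(u)^i(1-u)^{c-1}=\sum_{j\ge0}Q(i,j)u^j .\tag{3}$$
It is upper triangular with entries in $[0,1]$.

The link with the GE kernel is that $u=1-e^{-z/b}$ gives $\varphi(u)=1-e^{-z/(rb)}$. Multiplying (3) by $1-u$ yields $\varphi^i-\varphi^{i+1}=\sum_jQ(i,j)(u^j-u^{j+1})$. We differentiate in $z$ and average over the sample. The increments $d_b(j)=A_b(j+1)-A_b(j)$ then satisfy
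$$d_{rb}(i)=\sum_{j\ge i}Q(i,j)\,d_b(j),\qquad i\ge1.\tag{4}$$
The series converges absolutely because $d_b(j)$ decays geometrically.

A matrix is called $\mathrm{TP}_p$ if all its minors of order at most $p$ are nonnegative. This property is preserved by positive rescaling of rows and columns, by direct sums, and, through the Cauchy–Binet formula, by products.

**Theorem 3.1.** *If $r$ is an integer or $r\ge p$, then $Q$ is $\mathrm{TP}_p$.*

*Proof.* Write $(x)_j=x(x+1)\cdots(x+j-1)$. Comparing coefficients of $u^j$ in
$$(1-u)^{c-1}(1-\varphi(u))^{-x-1}=(1-u)^{-1-cx}$$
gives
$$\prod_{s=1}^j(x+sr)=\sum_{i=0}^jS(i,j)\prod_{s=1}^i(x+s),\qquad S(i,j)=\frac{r^jj!}{i!}Q(i,j).\tag{5}$$
It suffices to treat the generalised Stirling matrix $S$.

We carry out the change of basis (5) in steps. For $k\ge0$, let $z^{(k)}_s=sr$ if $s\le k$ and $z_s^{(k)}=kr+s-k$ if $s>k$. Put $\pi_j^{(k)}=\prod_{s=1}^j(x+z_s^{(k)})$. Then $\pi_j^{(0)}=\prod_{s\le j}(x+s)$, while $\pi^{(k)}_j$ is the left side of (5) whenever $j\le k$. For $j\ge k$ and $y=x+kr+1$,
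$$\pi_j^{(k)}=\pi_k^{(k)}\,(y)_{j-k},\qquad \pi_j^{(k+1)}=\pi_k^{(k)}\,(y+r-1)_{j-k}.$$
Vandermonde's identity gives
$$\pi_j^{(k+1)}=\sum_{i=k}^j\frac{(j-k)!}{(i-k)!}\,h_{j-i}\,\pi_i^{(k)},\qquad h_s=\frac{(r-1)_s}{s!}.$$
Thus each step is the direct sum of an identity matrix and a rescaled copy of the Toeplitz matrix $(h_{j-i})$, where $h_s=0$ for $s<0$. The block $0\le i,j\le J$ of $S$ is the product of the corresponding blocks of the first $J$ steps.

It remains to see that $(h_{j-i})$ is $\mathrm{TP}_p$, a known fact whose proof we recall. We use Macdonald (1995, Chapter I: (5.4), Section 9, and Section 3, Example 4). By the Jacobi–Trudi identity, a nonzero minor of order $q$ is a skew Schur function $s_{\lambda/\mu}$, where $\lambda$ has at most $q$ rows and the complete symmetric functions are specialised to $h_s$. By the Littlewood–Richardson rule, it is a nonnegative combination of functions $s_\sigma$ with $\sigma\subseteq\lambda$. The hook-content formula states that
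$$s_\sigma=\prod_{(i,j)\in\sigma}\frac{r-1+j-i}{\mathrm{hook}(i,j)}.$$
If $q\le r$, every factor is nonnegative. If $r$ is an integer, then either $\sigma$ has fewer than $r$ rows and every factor is positive, or the cell $(r,1)$ contributes zero. ∎

**Theorem 3.2.** *Let $r$ be $m$-admissible. For every sample and every $b>0$,*
$$M_b^P\le m\quad\Longrightarrow\quad M_{rb}^P\le m.$$
*In particular, $M_{kb}^P\le M_b^P$ for every positive integer $k$.*

*Proof.* Since $M_b^P\le m$, the positive integers split into consecutive, possibly empty, intervals $I_1,\ldots,I_{2m}$ with $(-1)^{s-1}d_b(j)\ge0$ on $I_s$. Suppose that $M_{rb}^P>m$. Then there are $i_1<\cdots<i_{2m}$ with $(-1)^sd_{rb}(i_s)>0$. Define
$$B(s,t)=\sum_{j\in I_t}Q(i_s,j)\,|d_b(j)|,\qquad \Delta=\mathrm{diag}\big(|d_{rb}(i_s)|\big),\qquad 1\le s,t\le 2m.$$
By (4), the matrix $B+\Delta$ annihilates the vector $(1,-1,\ldots,1,-1)^\top$.

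On the other hand, all minors of $B$ are nonnegative, by multilinearity and Theorem 3.1 with $p=2m$. Expanding in principal minors of $B$ gives $\det(B+\Delta)\ge\det\Delta>0$, a contradiction. ∎

**Remark 3.3.** The arithmetic condition does not arise for the first gamma KDE of Chen (2000). If that estimator is evaluated at $x=jb$, Poisson thinning gives (4) with $Q(i,j)$ replaced by $\binom{j+1}{i+1}c^{i+1}(1-c)^{j-i}$. This rescaled Pascal matrix is totally positive of all orders, so the proof above applies to every $r>1$. The gamma and GE kernels look alike, but they behave differently under a change of bandwidth.

## 4 Bandwidth ratios that create modes

We first show that, one step beyond the order in Theorem 3.1, all control of sign changes is lost. Zeros are ignored when sign changes are counted. Let $q_j(\alpha)$ be the coefficient of $u^j$ in $(1-u)^{c-1}e^{-\alpha(1-u)^c}$. Expanding in two ways gives
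$$q_j(\alpha)=e^{-\alpha}\sum_{i=0}^jQ(i,j)\frac{\alpha^i}{i!}=\sum_{l\ge0}\frac{(-\alpha)^l}{l!}w_l(j),\qquad w_l(j)=\prod_{s=1}^j\Big(1-\frac{(l+1)c}{s}\Big).\tag{6}$$

**Theorem 4.1.** *Let $r>1$ be a non-integer and $p=\lfloor r\rfloor$. For every $N$, there is a finitely supported sequence $a=(a_j)_{j\ge0}$, with $a_0>0$ and at most $p$ sign changes, such that $\sum_ja_jq_j$ has at least $N$ sign changes on $(0,\infty)$. The sequence $Qa$ also has at least $N$ sign changes. In particular, $Q$ is $\mathrm{TP}_p$ but not $\mathrm{TP}_{p+1}$.*

*Proof.* For $l\le p$,
$$w_l(j)\sim \frac{j^{-(l+1)c}}{\Gamma(1-(l+1)c)},\qquad j\to\infty.\tag{7}$$
Since $pc<1<(p+1)c<2$, we have $w_l(j)>0$ for $l<p$, whereas $w_p(j)<0$ for $j\ge1$.

To control the later terms, we use the bound
$$\prod_{s=1}^j|1-x/s|\le2^x\Big(\frac{x+1}{j}\Big)^{x_0},\qquad x\ge x_0>0,\ j\ge1.$$
Indeed, the factors with $s\le x$ have product at most a binomial coefficient with upper index $\lfloor x\rfloor$, and each remaining factor is at most $e^{-x_0/s}$.

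Define
$$R_j(\alpha)=(-1)^p\Big\{q_j(\alpha)-\sum_{l<p}\frac{(-\alpha)^l}{l!}w_l(j)\Big\}.$$
The two expansions in (6), and the bound with $x_0=(p+2)c$, give
$$R_j(\alpha)=w_p(j)\frac{\alpha^p}{p!}+O\big(j^{-(p+2)c}\big)\qquad(\alpha\text{ fixed},\ j\to\infty),\tag{8}$$
$$R_j(\alpha)\sim w_{p-1}(j)\frac{\alpha^{p-1}}{(p-1)!}\qquad(j\text{ fixed},\ \alpha\to\infty).\tag{9}$$
The leading terms have opposite signs.

We now construct finite sums $F=\sum_j\lambda_jR_j$, with $\lambda_0=1$ and $\lambda_j\ge0$, that have arbitrarily many sign changes. Start from $F=R_0$. Suppose that $F$ alternates strictly in sign at $\alpha_1<\cdots<\alpha_k$, with $F(\alpha_k)>0$. For small $\varepsilon>0$, the function $F(\alpha)-\varepsilon\alpha^p/p!$ has the same signs at these points. By (9), it is negative at some $\alpha_{k+1}>\alpha_k$. By (7) and (8), the function $F+\varepsilon R_j/|w_p(j)|$ has these $k+1$ signs when $j$ is large. By (9), it is positive at some $\alpha_{k+2}>\alpha_{k+1}$. We repeat this step until $F$ has at least $N$ sign changes.

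Next we cancel the polynomial part of $F$. For large $J$ beyond the support of $\lambda$, choose $\theta_1,\ldots,\theta_p$ such that
$$\sum_{s=1}^p\theta_sw_l(sJ)=-\sum_j\lambda_jw_l(j),\qquad 0\le l<p.$$
After row $l$ is multiplied by $J^{(l+1)c}\Gamma(1-(l+1)c)$, the matrix of this system converges, by (7), to the nonsingular Vandermonde matrix $(s^{-(l+1)c})$. Hence a solution exists and $\theta_s=O(J^{pc})$.

Let $a$ be the sequence $\lambda$ with $\theta_s$ inserted at position $sJ$. It has at most $p$ sign changes. For each fixed $\alpha$, (7) and (8) give
$$(-1)^p\sum_ja_jq_j(\alpha)=\sum_ja_jR_j(\alpha)=F(\alpha)+O(J^{-c}).$$
Taking $J$ large proves the first assertion. The second follows from (6) and Descartes' rule of signs. If $Q$ were $\mathrm{TP}_{p+1}$, the determinant argument of Theorem 3.2, with $p+1$ intervals, would limit $Qa$ to $p$ sign changes. ∎

The next result turns signed exponential sums into samples. From now on in this section, zeros are counted with multiplicity. We use two stability facts.

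- Having at least $N$ modes survives sufficiently small changes in finitely many function values.
- Suppose that smooth functions converge, with all derivatives, uniformly on a compact interval where the limit has at most $k$ zeros. By Rolle's theorem, they eventually have at most $k$ zeros there.

**Lemma 4.2.** *Let $G(\alpha)=\sum_l\lambda_le^{-\alpha\tau_l}$ be a finite sum with all $\tau_l>0$. Assume that $G'$ is positive for small $\alpha>0$, negative for large $\alpha$, and has at most $k$ positive zeros. Let $\omega$ be positive and continuous on $(0,\infty)$, and let $\Phi$ be an increasing $C^1$ bijection of $(0,\infty)$. Assume that $G_\Phi(\alpha)=\sum_l\lambda_le^{-\alpha\Phi(\tau_l)}$ has at least $N$ modes on an interval $I\subseteq(0,\infty)$.*

*Then there is a bounded density with compact support in $(0,\infty)$ whose iid observations $\xi_i$ satisfy the following, almost surely for all large $n$:*

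*(i) the derivative of $n^{-1}\sum_{i\le n}\alpha\,\omega(\xi_i)e^{-\alpha\xi_i}$ has at most $k$ positive zeros;*

*(ii) the function $n^{-1}\sum_{i\le n}\alpha\,\omega(\xi_i)\Phi'(\xi_i)e^{-\alpha\Phi(\xi_i)}$ has at least $N$ modes on $I$.*

*Proof.* Fix $\Lambda>\sum|\lambda_l|$. For $0<\tau_-<\min\tau_l$ and $\tau_+>\max\tau_l$, let
$$g=\Big(\Lambda+\sum_l\lambda_l\mathbf 1_{[\tau_l,\infty)}\Big)\mathbf 1_{[\tau_-,\tau_+]}\ge0 .$$
We take the density proportional to $g/\omega$. Up to a positive constant, the two averages have expectations
$$\widetilde G(\alpha)=G(\alpha)+\Lambda e^{-\alpha\tau_-}-(\Lambda+G(0))e^{-\alpha\tau_+}$$
and $\widetilde G_\Phi(\alpha)$, respectively. As $\tau_-\to0$ and $\tau_+\to\infty$, the latter tends pointwise to $G_\Phi+\Lambda$. It therefore eventually has at least $N$ modes on $I$.

Choose $0<\alpha_1<\alpha_2$ with $G'>0$ on $(0,\alpha_1]$ and $G'<0$ on $[\alpha_2,\infty)$. The term involving $\tau_+$ has positive derivative. As $\tau_+\to\infty$, all its derivatives tend uniformly to zero on $[\alpha_1,\alpha_2]$, and its first derivative is uniformly $o(|G'|)$ on $[\alpha_2,\infty)$. The term involving $\tau_-$ has negative derivative, and all its derivatives tend uniformly to zero on $[0,\infty)$ as $\tau_-\to0$. Choose $\tau_+$ large and then $\tau_-$ small. Then $\widetilde G'$ is positive on $[0,\alpha_1]$, negative on $[\alpha_2,\infty)$, and has at most $k$ zeros in between.

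Almost surely, the empirical measure converges weakly. Both averages then converge, with all derivatives, locally uniformly on $[0,\infty)$. This proves (ii), and it bounds the number of zeros in (i) on $[0,1/\tau_-]$. Beyond $1/\tau_-$, every summand in (i) has negative derivative. ∎

**Theorem 4.3.** *Suppose that $r>1$ is not $m$-admissible, and fix $b>0$ and $N$. There is a bounded, compactly supported density whose iid observations $Y_i$ have the following property almost surely. For all large $n$, and then for all large $t$, the sample $X_i=Y_i+t$, $i\le n$, satisfies*
$$M_b^{GE2}\le m\qquad\text{and}\qquad M_{rb}^P\ge N.$$
*By (1), all three estimators pass from at most $m$ modes to at least $N$.*

*Proof.* Take $a$ from Theorem 4.1, with $2N$ sign changes in $\sum a_jq_j$. Append a last negative entry, small enough to retain them. The number of sign changes of $a$ is now odd and at most $\lfloor r\rfloor+1\le2m$, so it is at most $2m-1$.

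For $\varepsilon>0$, let $G$ be the exponential sum that vanishes at infinity and satisfies
$$G'(\alpha)=e^{-\alpha}\sum_j\frac{a_j}{j!}\Big(\frac{1-e^{-\varepsilon\alpha}}{\varepsilon}\Big)^j .$$
By Descartes' rule, $G'$ has at most $2m-1$ positive zeros. Also $G'(0)>0$, and $G'$ is eventually negative if $\varepsilon$ is small.

Let $\Phi(\tau)=\tau^c$. The linear map $G'\mapsto G_\Phi'$ sends $e^{-\alpha\tau}$ to $\Psi(\tau)=\tau^{c-1}e^{-\alpha\tau^c}$. Hence, as $\varepsilon\to0$,
$$G_\Phi'(\alpha)=\sum_j\frac{a_j}{j!\,\varepsilon^j}\sum_{s=0}^j(-1)^s\binom js\Psi(1+s\varepsilon)\ \longrightarrow\ \sum_ja_j\frac{(-1)^j\Psi^{(j)}(1)}{j!}=\sum_ja_jq_j(\alpha).$$
Thus $G_\Phi$ has at least $N$ modes for small $\varepsilon$.

Apply Lemma 4.2 with $\omega(\tau)=\tau$, and put $Y_i=-b\log\xi_i$. Fix $n$ for which (i) and (ii) hold. By (2), as $t\to\infty$,
$$A_b(e^{t/b}\alpha)\to\frac1{nb}\sum_i\alpha\,\xi_ie^{-\alpha\xi_i},\qquad A_{rb}(e^{t/(rb)}\alpha)\to\frac1{nb}\sum_i\alpha\,c\,\xi_i^ce^{-\alpha\xi_i^c},$$
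locally uniformly with all derivatives.

The critical points of $\alpha\mapsto A_b(e^{t/b}\alpha)$ stay in a fixed compact subset of $(0,\infty)$. By (i), there are eventually at most $2m-1$ of them. Since $A_b$ increases near zero, $M_b^{GE2}\le m$. The second limit is unchanged when $e^{t/(rb)}\alpha$ is rounded to an integer. By (ii), $M_{rb}^P\ge N$ eventually. ∎

Theorems 3.2 and 4.3 settle the question for the polygon. The next result shows that Theorem 3.2 fails for the original estimators at every ratio, so the restriction to integer shape parameters matters.

**Theorem 4.4.** *For every $r>1$, $b>0$ and $N$, there is a sample with $M_b^{GE}=M_b^{GE2}=1$ and $M_{rb}^{GE2}\ge M_{rb}^{GE}\ge N$.*

*Proof.* Let $G(\alpha)=\{4y(1-y)\}^L$, where $y=2^{-\alpha/N}$ and $L$ is a positive integer. The only positive zero of $G'$ is a simple zero at $\alpha=N$, where $G$ attains its maximum $1$.

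Take $\Phi(\tau)=-\log\varphi(e^{-\tau})$. The function $\varphi(u)/u$ has no zero in the unit disc, so $(\varphi(u)/u)^\alpha=\sum_kp_k(\alpha)u^k$ converges there. Consequently,
$$G_\Phi(\alpha)=\sum_{k\ge0}p_k(\alpha)\,G(\alpha+k).$$
We have $0\le G(\alpha)\le4\cdot2^{-\alpha/N}$, so dominated convergence applies as $L\to\infty$. At $\alpha=1,\ldots,N$, the limit is $p_{N-\alpha}(\alpha)>0$. At $\alpha=3/2,5/2,\ldots$, the limit is zero. Thus $G_\Phi$ has at least $N$ modes on $[1,\infty)$ for large $L$.

Apply Lemma 4.2 with $k=1$ and $\omega(\tau)=e^\tau-1$, and put $X_i=-b\log(1-e^{-\xi_i})$. Since $\omega\Phi'=c(e^\Phi-1)$, formula (2) identifies the two averages as $bA_b$ and $bA_{rb}$. ∎

**Remark 4.5.** (Critical bandwidths) For the polygon, Silverman's critical bandwidth can be defined as either $\underline b_m=\inf\{b:M^P_b\le m\}$ or $\overline b_m=\sup\{b:M_b^P>m\}$, with $\sup\emptyset=0$. Theorem 3.2 gives $\overline b_m\le2m\,\underline b_m$ for every sample. By Theorem 4.3, the constant $2m$ is best possible. On a grid $b,2b,4b,\ldots$, the number of modes is exactly monotone.

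**Remark 4.6.** (Coalescents) The function $\varphi^i$ is the generating function, at time $\log r$, of the fixation line of the Bolthausen–Sznitman coalescent started from $i$ (Kukla and Möhle, 2018, Corollary 2.2). By the duality used in that paper, $Q(i,j)$ is the probability that $j+1$ blocks have merged into $i+1$. Theorems 3.1 and 4.1 show that this transition matrix at time $t$ is totally positive of all orders if $e^t$ is an integer, and of exact order $\lfloor e^t\rfloor$ otherwise.

## 5 The original GE KDEs away from the boundary

Far from the origin, the knots of the polygon are exponentially close together. We show that they then detect every mode, except on an event of very small probability.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every bounded density $f$, every $n$, and $0<b\le\delta<L$,*
$$\mathbb P\big(M_b^P\ne M_b^{GE2}\text{ and }X_1,\ldots,X_n\in[\delta,L]\big)\le C(1+b\|f\|_\infty)^2\,n^4\Big(\frac Lb\Big)^3e^{-\delta/(3b)}.$$

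*Proof.* Put $\lambda=\delta/b$, $\Lambda=L/b$ and $B=1+b\|f\|_\infty$. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line. We may assume that $\lambda$ is large, since otherwise the bound is trivial. On the event in question, $e^{-\Lambda}\le T_i\le2e^{-\lambda}\le1$.

*Step 1: a missed mode forces a near cancellation.* Let
$$Z(\alpha)=nbA_b'(\alpha)=\sum_i(e^{T_i}-1)(1-\alpha T_i)e^{-\alpha T_i}.$$
Its positive zeros lie in $[e^\lambda/2,\,1/\min T_i]$. If distinct zeros are more than $2$ apart, every maximal interval of constant sign contains two consecutive positive integers. In that case $M_b^P=M_b^{GE2}$.

Otherwise, two zeros lie in $[j,j+3]$ for an integer $j$ with $e^\lambda/4\le j\le1/\min T_i$. Then $|Z(j)|\le C\max_{[j,j+3]}|Z''|$. With $t_i=jT_i$, this yields
$$j|Z(j)|\le Cj^{-2}\sum_it_i^3(3+t_i)e^{-t_i}.\tag{10}$$
For $t=e^v\le j$, define
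$$g(v)=j(e^{t/j}-1)(1-t)e^{-t},\qquad \zeta(v)=te^{-t}.$$
Let $v_i=\log t_i$ and $W=\max_i\zeta(v_i)$. Then $jZ(j)=\sum_ig(v_i)$. Since $\min t_i\in[e^{-\Lambda},1]$, we have $W\ge e^{-\Lambda-1}$.

A summand in (10) is at most $C\Lambda^3W$ if $t_i\le2\Lambda$, and at most $Ce^{-t_i/2}\le CW$ otherwise. Thus the following event occurs:
$$E_j=\Big\{\max_it_i\le j,\ \ W\ge e^{-\Lambda-1},\ \ \Big|\sum_ig(v_i)\Big|\le\eta W\Big\},\qquad \eta=Cn\Lambda^3j^{-2}.$$

*Step 2: near cancellations are rare.* We claim that
$$\mathbb P(E_j)\le CB^2n^3(\Lambda+\log n)\,\eta^{2/3}.\tag{11}$$
We may assume that $\eta$ is small. The $v_i$ are independent with densities at most $B$, because $|dX_i/dv_i|=bT_i/(e^{T_i}-1)\le b$.

Differentiation gives
$$g'(v)=j(e^{t/j}-1)e^{-t}D(t),\qquad D(t)=t^2-2t+(1-t)\frac{t/j}{1-e^{-t/j}}.$$
As $j\to\infty$, we have $D\to t^2-3t+1$ in $C^1[0,3]$, and $D\ge1/2$ on $[3,j]$ for large $j$. Hence $g$ has exactly two critical points $v_\pm$, close to $\log\{(3\pm\sqrt5)/2\}$. It takes each value at most three times, and
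$$|g'(v)|\ge c_0\,\zeta(v)\min\{1,|v-v_-|,|v-v_+|\}.\tag{12}$$
Moreover, $|g|\le C\sqrt\zeta$ everywhere, and $|g|\ge c_0$ in fixed small neighbourhoods of $v_\pm$.

Let $\rho=\eta^{1/3}$. Call an index $i$ regular if $v_i$ is at distance at least $\rho$ from both $v_-$ and $v_+$. The probability of two or more irregular indices is at most $CB^2n^2\rho^2$. On the rest of $E_j$, some regular index $i$ satisfies
$$\zeta(v_i)\ge c_0n^{-2}e^{-\Lambda},\qquad \Big|g(v_i)+\sum_{s\ne i}g(v_s)\Big|\le Cn^2\eta\,\zeta(v_i).\tag{13}$$
This is clear if an index attaining $W$ is regular. If it is not, its term has size at least $c_0$, while the whole sum has size at most $\eta$. Another index, necessarily regular, then has $|g(v_i)|\ge c_0/n$. For that index $\zeta(v_i)\ge c_0/n^2$, and (13) follows.

Fix $i$ and condition on the other observations. Split the regular values of $v_i$ satisfying (13) into the sets $\mathcal A_k$ on which $e^{-k-1}<\zeta\le e^{-k}$. At most $C(\Lambda+\log n)$ of these sets are nonempty. By (12), and because $g$ is at most three-to-one,
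$$c_0\,\rho\,e^{-k}|\mathcal A_k|\le\int_{\mathcal A_k}|g'(v)|\,dv\le Cn^2\eta\,e^{-k}.$$
Each $\mathcal A_k$ therefore has conditional probability at most $CBn^2\eta^{2/3}$. Summing over $k$ and $i$ proves (11).

Finally, $\Lambda+\log n\le C\Lambda n^{1/3}$, so (11) is at most $CB^2n^4\Lambda^3j^{-4/3}$. Summing over $j\ge e^\lambda/4$ completes the proof. ∎

**Theorem 5.2.** *Let $M_b$ denote either $M_b^{GE}$ or $M_b^{GE2}$, and fix $r>1$.*

*(a) Fix $b$ and $m$, and let $X_i=Y_i+t$. The ratio $r$ is $m$-admissible if and only if*
$$\lim_{t\to\infty}\mathbb P(M_b\le m<M_{rb})=0$$
*for every $n$ and every bounded, compactly supported density of the iid variables $Y_i$.*

*(b) Let $f$ be bounded with finite mean, and suppose that $\mathbb P(X_1\le x)=O(x^\beta)$ as $x\to0$, for some $\beta>5$. Let $b$ be deterministic and of exact order $n^{-1/5}$. With probability tending to one, $M_b\le m$ implies $M_{rb}\le m$ for all $m$ such that $r$ is $m$-admissible. In particular, $\mathbb P(M_{rb}\le M_b)\to1$ if $r$ is an integer.*

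*Proof.* Suppose that $M_{rb}^P=M_{rb}^{GE2}$ and that $r$ is $m$-admissible. By (1) and Theorem 3.2,
$$M_b\le m\ \Longrightarrow\ M_b^P\le m\ \Longrightarrow\ M_{rb}=M_{rb}^P\le m.$$
It therefore suffices, for the positive assertions, to apply Theorem 5.1 at bandwidth $rb$.

In (a), take $\delta=t/2$ and $L=2t$. The converse follows from Theorem 4.3, with $N=m+1$ and $n$ large, and Fatou's lemma.

In (b), take $L=n$ and $\delta=n^{-s}$ with $1/\beta<s<1/5$. The probability that some observation falls outside $[\delta,L]$ is at most $O(n^{1-s\beta})+n\,\mathbb P(X_1>n)=o(1)$. The bound in Theorem 5.1 also tends to zero, because $\delta/b$ grows like a positive power of $n$. ∎

The conditions in (b) hold for gamma densities with shape above five, for inverse gamma and inverse Weibull densities with finite mean, and for finite mixtures of these.

## 6 Concluding remarks

This paper identified the form that Silverman's monotonicity theorem takes for generalised exponential kernels. For the GE polygon, a bound of $m$ modes survives multiplication of the bandwidth by $r$ exactly when $r$ is an integer or $r\ge2m$. For the remaining ratios, no bound survives. The two original estimators follow the same rule away from the origin, in the sense of Theorem 5.2, although they can violate it near the boundary. For exploring the modes of positive data with GE kernels, these results support using the polygon on a doubling grid of bandwidths.

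The counterexamples are worst cases, and we have not estimated the sample sizes they require. It remains open how often a non-admissible ratio creates modes for a fixed smooth density at bandwidths of order $n^{-1/5}$. The calibration of a multimodality test based on Remark 4.5 is also left for future work.

## References

Babaud, J., Witkin, A. P., Baudin, M. and Duda, R. O. (1986). Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 8, 26–33.

Chaudhuri, P. and Marron, J. S. (2000). Scale space view of curve estimation. *Annals of Statistics* 28, 408–428.

Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics* 52, 471–480.

Craig, L. M. and Barreto-Souza, W. (2026). Generalised exponential kernels for nonparametric density estimation. arXiv:2602.15731.

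Galvin, D. and Zhang, Y. (2023). Totally non-negativity of a family of change-of-basis matrices. arXiv:2208.12375.

Hall, P., Minnotte, M. C. and Zhang, C. (2004). Bump hunting with non-Gaussian kernels. *Annals of Statistics* 32, 2124–2141.

Jones, M. C. (1989). Discretized and interpolated kernel density estimates. *Journal of the American Statistical Association* 84, 733–741.

Karlin, S. (1968). *Total Positivity, Volume I*. Stanford University Press.

Kukla, J. and Möhle, M. (2018). On the block counting process and the fixation line of the Bolthausen–Sznitman coalescent. arXiv:1604.04514.

Lindeberg, T. (2016). Time-causal and time-recursive spatio-temporal receptive fields. *Journal of Mathematical Imaging and Vision* 55, 50–88.

Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford University Press.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

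Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 33, 1065–1076.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics* 27, 832–837.

Scaillet, O. (2004). Density estimation using inverse and reciprocal inverse Gaussian kernels. *Journal of Nonparametric Statistics* 16, 217–226.

Sibuya, M. (1979). Generalized hypergeometric, digamma and trigamma distributions. *Annals of the Institute of Statistical Mathematics* 31, 373–390.

Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, Series B* 43, 97–99.

Simon, T. (2016). Total positivity in stable semigroups. *Constructive Approximation* 44. arXiv:1412.0132.
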